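# The Fastest Convergence Rate Attainable by Time-Dependent Friction

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a $\mu$-strongly convex and $L$-smooth function with minimum $f_*$, and consider the system $\ddot x+c(t)\dot x+\nabla f(x)=0$. No constant friction guarantees a decay of $f-f_*$ faster than $\mathrm e^{-2\sqrt\mu\,t}$. The restart scheme of Tabei and Tanaka (2025) resets the clock of Nesterov's equation but keeps the velocity, so it is a periodic friction. We ask how fast this scheme, or any other non-negative friction, can be. On twice differentiable objective functions, we prove that the largest attainable exponent is exactly

$$
R_*=\frac{2(\sqrt L+\sqrt\mu)}{\pi}\,\log\cot\left(\frac\pi4\cdot\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}\right).
$$

This exceeds $2\sqrt\mu$ for every finite $L$ and diverges as $L\to\mu$. On quadratic functions we also determine the exact optimal error at every multiple of the time $\pi/(\sqrt L+\sqrt\mu)$, and we show that an optimal friction acts only at those instants. The restart scheme approaches $R_*$ when the coefficient $r$ of its friction $r/t$ tends to zero together with the starting time of the clock. The lower bounds combine Kac's telegraph process with an explicit certificate obtained by contour integration.

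## 1 Introduction

We study the minimization of a $\mu$-strongly convex and $L$-smooth function $f:\mathbb R^n\to\mathbb R$, where $0<\mu<L$. Its minimizer and minimum are denoted by $x_*$ and $f_*$. Momentum methods for this problem are modeled by the continuous dynamical system

$$
\ddot x+c(t)\dot x+\nabla f(x)=0,\qquad c(t)\ge0. \tag{1.1}
$$

The coefficients of $\ddot x$ and $\nabla f$ are fixed, so the system cannot be accelerated by rescaling time. The only design variable is the friction $c$.

### 1.1 Choice of the Friction

Constant friction goes back to Polyak (1964) [15], and the friction $r/t$ to Su, Boyd, and Candès (2016) [16]. Kamijima et al. (2024) [11] treated $c(t)$ as an unknown to be optimized together with a Lyapunov function. Tabei and Tanaka (2025) [17] automated this optimization for several prescribed forms of $c$. Such searches certify that a rate is attainable, but they do not limit what other frictions can achieve.

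Two findings in [17] suggest looking further. The first is a restart scheme that resets only the clock in $r/t$. It is therefore an instance of (1.1) with periodic $c$. The second is a system containing the Hessian whose exponent $\mu/(1-\mu/L)$ diverges as $L\to\mu$. Thus knowledge of $L$ can be valuable even in continuous time, where there is no step size to restrict.

### 1.2 Motivation and Research Objective

We ask whether friction alone can profit from $L$ in this way. More precisely, we aim to

1. determine the fastest convergence rate of (1.1) over all non-negative frictions, and
2. decide how close the restart scheme of [17] can come to it.

Table 1 summarizes the answers. Here $\kappa=L/\mu$, $\tau=\pi/(\sqrt L+\sqrt\mu)$, and $T_N$ is the Chebyshev polynomial of the first kind.

**Table 1.** Main results.

| Theorem | Friction | Objective function | Result |
|---|---|---|---|
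| 1 | Arbitrary, possibly depending on $f$ | Quadratic | The best guaranteed reduction of $f-f_*$ at time $N\tau$ is $T_N(\sec(\sqrt\mu\,\tau))^{-2}$ |
| 2 | Arbitrary, fixed in advance | Twice differentiable | The largest exponent is $R_*$ |
| 3 | Periodic full stops | Strongly convex and smooth | A bound uniform in $f$, with exponent $(1-\mathrm o(1))R_*$ as $\kappa\to1$ |
| 4 | Restart scheme of [17] | Twice differentiable | The supremum of its exponents is $R_*$ |

**Remark 1.** The closest earlier work concerns sampling. Gouraud et al. (2022) [8] optimized the constant parameters of Hamiltonian Monte Carlo with partial refreshment for Gaussian targets; see also Jiang (2022) [9]. The periodic schedule in Theorem 2(b), and its rate on quadratic functions, correspond to their tuning. Our main contribution is the matching lower bound over all time-dependent frictions, together with its exact finite-time form and its equality case. To our knowledge, these are new.

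### 1.3 Organization of the Paper

Section 2 gives definitions and reviews known rates. Section 3 recalls a probabilistic representation of the solutions, and Section 4 constructs the certificate for the lower bounds. Section 5 proves Theorems 1–3, and Section 6 treats the restart scheme. Section 7 concludes the paper. One technical lemma is proved in Appendix A.

## 2 Convergence Rates of Systems with Time-Dependent Friction

### 2.1 Mathematical Preliminaries

#### 2.1.1 Notation

Let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, in any finite dimension. Let $\mathcal F^2_{\mu,L}$ consist of its members that are twice differentiable at $x_*$, and let $\mathcal Q_{\mu,L}$ consist of its quadratic members. We put

$$
\tau=\frac{\pi}{\sqrt L+\sqrt\mu},\qquad \alpha=\sqrt\mu\,\tau\in\Big(0,\frac\pi2\Big),\qquad \sigma=\cos\alpha,\qquad q=\frac{1-\sin\alpha}{\cos\alpha}\in(0,1).
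$$

Then

$$
\sqrt L\,\tau=\pi-\alpha,\qquad q+\frac1q=\frac2\sigma,\qquad T_N(1/\sigma)=\frac{q^N+q^{-N}}2,\qquad R_*=\frac2\tau\log\frac1q. \tag{2.1}
$$

In particular, $|\cos\omega\tau|\le\sigma$ for $\omega\in[\sqrt\mu,\sqrt L]$.

#### 2.1.2 Terminology

We allow the friction to be concentrated at single instants.

**Definition 1 (Schedule).** A *schedule* consists of a measurable function $c\ge0$ on $(0,\infty)$ and *impulses* at times $0<t_1<t_2<\cdots$ with factors $\beta_k\in[0,1]$. Each bounded interval contains finitely many impulses, possibly none. An impulse with factor $0$ is a *full stop*. The schedule is *regular* if $c$ is integrable on bounded intervals. Its trajectory solves

$$
\ddot x+c(t)\dot x+\nabla f(x)=0,\qquad \dot x(t_k+)=\beta_k\,\dot x(t_k-),\qquad x(0)=x_0,\quad \dot x(0)=0. \tag{2.2}
$$

To include singular frictions such as $r/t$, we read (2.2) in the integrated form

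$$
\dot x(t)=-\int_0^t m(s,t)\nabla f(x(s))\,\mathrm ds,\qquad m(s,t)=\mathrm e^{-\int_s^tc}\prod_{s<t_k\le t}\beta_k .
$$

Since $0\le m\le1$, this equation has a unique solution. By dominated convergence and Grönwall's inequality, almost everywhere convergence of the kernels $m$ implies locally uniform convergence of the trajectories. Hence every schedule is a limit of regular ones, obtained by truncating $c$. Likewise, an impulse is a limit of smooth bumps of $c$.

**Definition 2 (Exponent).** The *exponent* of a schedule on a class of functions is the supremum of all $R\ge0$ such that

$$
f(x(t))-f_*=\mathrm O(\mathrm e^{-Rt})
$$

for every $f$ in the class and every $x_0$. The implied constant may depend on $f$ and $x_0$.

### 2.2 Known Frictions and Their Convergence Rates

**Example 1 (Constant friction).** For $f=\mu x^2/2$, the exponent is $c$ if $c\le2\sqrt\mu$, and $c-\sqrt{c^2-4\mu}$ otherwise. Hence no constant friction has an exponent above $2\sqrt\mu$. Without a bound on $L$, Aujol, Dossal, and Rondepierre (2022) [1] obtained the exponent $\sqrt{2\mu}$. This is the best value for constant friction on the union of the classes $\mathcal F_{\mu,L}$ over $L$; see Pasechnyuk-Vilensky and Takáč (2026) [14, Section 3].

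**Example 2 (Restart of the clock).** Tabei and Tanaka [17, Section 6] use the friction $r/s$, where the clock $s$ repeatedly runs through an interval $[\delta,\delta+p]$. Equivalently,

$$
c(t)=\frac r{\delta+(t\bmod p)}. \tag{2.3}
$$

Their analysis uses $r>4$ and requires no smoothness bound. For $r=12$ and $\delta=p=3\sqrt{2/\mu}$, it guarantees an exponent of about $0.54\sqrt\mu$.

**Example 3 (Full stops without other friction).** Wang (2024) [18] analyzed such schedules on quadratic functions, using the Chebyshev integration times of Wang and Wibisono (2022) [19]. On $\mathcal F_{\mu,L}$, Chen and Vempala (2019) [2] showed that frictionless motion from rest for a time $t\le1/(2\sqrt L)$ contracts squared distances by the factor $1-\mu t^2/4$.

## 3 Representation of Solutions by Kac (1974) and Kaplan (1964)

Fix a schedule. Let $X_t(\omega)$ be its trajectory for $f=\omega^2x^2/2$ and $x_0=1$. For a general quadratic function, the component of $x-x_*$ along an eigenvector with eigenvalue $\omega^2$ is multiplied by $X_t(\omega)$.

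The following representation comes from the telegraph process of Goldstein (1951) [6] and Kac (1974) [10]. Kaplan (1964) [12] treated time-dependent friction. We give the proof in order to include impulses.

**Lemma 1 (Probabilistic representation).** For every schedule and every $t\ge0$, there is a probability measure $\nu_t$ on $[-t,t]$, independent of $\omega$, such that

$$
X_t(\omega)=\int\cos(\omega s)\,\mathrm d\nu_t(s). \tag{3.1}
$$

*Proof.* Suppose first that the schedule is regular. Let $\zeta(t)\in\{\pm1\}$ start from a uniformly random sign. It changes sign at the points of a Poisson process of intensity $c(t)/2$. Independently, it changes sign at each $t_k$ with probability $(1-\beta_k)/2$. Put

$$
S_t=\int_0^t\zeta(s)\,\mathrm ds,\qquad p_\pm(t)=\mathbb E\big[\mathrm e^{\mathrm i\omega S_t}\mathbf 1_{\{\zeta(t)=\pm1\}}\big].
$$

Between impulses,

$$
\dot p_\pm=\pm\mathrm i\omega p_\pm\mp\frac c2(p_+-p_-).
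$$

At $t_k$, the sum $p_++p_-$ is unchanged and the difference $p_+-p_-$ is multiplied by $\beta_k$.

Set $X=p_++p_-$ and $V=\mathrm i\omega(p_+-p_-)$. Then $\dot X=V$ and $\dot V=-\omega^2X-cV$, with the jumps prescribed in (2.2). Also $X(0)=1$ and $V(0)=0$. Hence $X_t(\omega)=\mathbb E[\mathrm e^{\mathrm i\omega S_t}]$. Taking real parts gives (3.1), with $\nu_t$ the law of $S_t$.

For a general schedule, truncate $c$ and take a weakly convergent subsequence of the resulting measures on $[-t,t]$. ∎

## 4 Proposed Method

The solution depends nonlinearly on the friction, but linearly on $\nu_t$. We can therefore bound all schedules at once by the following procedure.

1. Find a linear combination of cosines, with frequencies in $[\sqrt\mu,\sqrt L]$, that is at least $1$ on $[-t,t]$.
2. Integrate it against $\nu_t$, which shows that the corresponding values of $X_t$ cannot all be small.
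3. Use its frequencies and coefficients to define a quadratic function and an initial point.

### 4.1 Construction of the Certificate

Fix an integer $N\ge1$. For $j=0,\dots,N$, define

$$
\xi_j=\sigma\cos\frac{j\pi}N,\qquad \theta_j=\arccos\xi_j\in[\alpha,\pi-\alpha].
$$

These points satisfy $\xi_{N-j}=-\xi_j$ and $\theta_{N-j}=\pi-\theta_j$. Let

$$
\Omega(\xi)=\prod_{j=0}^N(\xi-\xi_j),\qquad \phi(z)=\pi-z+\sin z\cos z,
$$

and put

$$
\ell_j=\frac{2\,\Omega(1)\,\phi(\theta_j)}{\pi\,\sin^2\theta_j\,\Omega'(\xi_j)},\qquad \Psi(s)=\sum_{j=0}^N\ell_j\cos(\theta_js).
$$

**Lemma 2 (Size of the coefficients).** We have $(-1)^j\ell_j>0$ and $\sum_j|\ell_j|=T_N(1/\sigma)$.

*Proof.* Since $\phi'=-2\sin^2$ and $\phi(\pi)=0$, we have $\phi(\theta_j)>0$. The sign of $\Omega'(\xi_j)$ is $(-1)^j$, which proves the first claim.

The numbers $\sin^2\theta_j=1-\xi_j^2$ and $|\Omega'(\xi_j)|$ are invariant under $j\mapsto N-j$. We average over this symmetry, using

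$$
\phi(\theta)+\phi(\pi-\theta)=\pi,\qquad \frac1{1-\xi^2}=\frac12\Big(\frac1{1-\xi}+\frac1{1+\xi}\Big).
$$

This gives

$$
\sum_j|\ell_j|=\sum_j\frac{\Omega(1)}{(1-\xi_j^2)\,|\Omega'(\xi_j)|}=\sum_j(-1)^j\frac{\Omega(1)}{(1-\xi_j)\,\Omega'(\xi_j)}.
$$

Since $T_N(\xi_j/\sigma)=(-1)^j$, the last sum is the Lagrange interpolation formula for $T_N(\xi/\sigma)$ at $\xi=1$. ∎

### 4.2 Positivity of the Certificate

**Lemma 3 (Positivity).** We have $\Psi(s)\ge1$ for $|s|\le N$. The inequality is strict unless $s-N$ is an even integer.

*Proof.* Define

$$
K(y)=\frac{\sinh y\cosh y-y}{\sinh y\;\Omega(\cosh y)},\qquad K(0)=0.
$$

This function is even, positive for $y\ne0$, and $\mathrm O(\mathrm e^{-N|y|})$. We show that, for $|s|<N$,

$$
\Psi(s)=1+\big(1-(-1)^N\cos\pi s\big)\,\frac{\Omega(1)}{\pi^2}\int_{-\infty}^\infty K(y)\cosh(sy)\,\mathrm dy. \tag{4.1}
$$

The lemma follows from (4.1) and the continuity of $\Psi$ at $\pm N$.

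Consider

$$
G(z)=\frac{\phi(z)\cos(sz)}{\sin z\;\Omega(\cos z)}
$$

on the strip $0\le\operatorname{Re}z\le\pi$. Its singularities there are:

- a simple pole at each $\theta_j$, with residue $-\pi\ell_j\cos(\theta_js)/(2\Omega(1))$;
- a simple pole at $0$, with residue $\pi/\Omega(1)$;
- a removable singularity at $\pi$.

Since $\Omega$ has degree $N+1$, we have $G(z)=\mathrm O(\mathrm e^{(|s|-N)|\operatorname{Im}z|})$ at infinity in the strip. We may therefore integrate around its boundary. The boundary pole at $0$ contributes half its residue, and we obtain

$$
\int_{-\infty}^\infty G(\pi+\mathrm iy)\,\mathrm dy-\operatorname{p.v.}\!\int_{-\infty}^\infty G(\mathrm iy)\,\mathrm dy=\frac{\pi^2}{\Omega(1)}\big(1-\Psi(s)\big). \tag{4.2}
$$

On the boundary lines,

$$
\phi(\mathrm iy)-\pi=\phi(\pi+\mathrm iy)=\mathrm i(\sinh y\cosh y-y).
$$

Together with $\Omega(-\xi)=(-1)^{N+1}\Omega(\xi)$, this gives

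$$
\begin{aligned}
G(\mathrm iy)&=K(y)\cosh(sy)+\frac{\pi\cosh(sy)}{\mathrm i\sinh y\;\Omega(\cosh y)},\\
G(\pi+\mathrm iy)&=(-1)^NK(y)\big(\cos\pi s\,\cosh(sy)-\mathrm i\sin\pi s\,\sinh(sy)\big).
\end{aligned}
$$

The second term in each line is odd in $y$ and does not contribute to (4.2). Substituting the remaining terms yields (4.1). ∎

The choice of contour is guided by the inequality $|X_t(u+\mathrm iy)|\le X_t(\mathrm iy)$, which follows from (3.1). Its analogue for polynomials with positive coefficients underlies the bounds on zeros by Eremenko and Fryntov (2016) [4]; see also Feller [5] for background on characteristic functions.

Now put $\omega_j=\theta_j/\tau\in[\sqrt\mu,\sqrt L]$. By Lemmas 1 and 3, every schedule satisfies

$$
\sum_{j=0}^N\ell_jX_t(\omega_j)=\int\Psi(s/\tau)\,\mathrm d\nu_t(s)\ge1\qquad(0\le t\le N\tau). \tag{4.3}
$$

## 5 Results

### 5.1 Optimal Error at a Finite Time

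**Theorem 1 (Optimal friction for quadratic functions).** Let $N\ge1$.

**(a)** There are $f\in\mathcal Q_{\mu,L}$ on $\mathbb R^{N+1}$ and $x_0\ne x_*$ such that every schedule satisfies

$$
f(x(t))-f_*\ge\frac{f(x_0)-f_*}{T_N(1/\sigma)^2}\qquad(0\le t\le N\tau).
$$

**(b)** The schedule

$$
c=0,\qquad t_k=k\tau,\qquad \beta_k=\frac{T_{k-1}(1/\sigma)}{T_{k+1}(1/\sigma)} \tag{5.1}
$$

satisfies, for every $f\in\mathcal Q_{\mu,L}$ and every $x_0$,

$$
f(x(N\tau))-f_*\le\frac{f(x_0)-f_*}{T_N(1/\sigma)^2}. \tag{5.2}
$$

**(c)** Suppose that a regular schedule has the guarantee (5.2). Then $c=0$ almost everywhere on $(0,N\tau)$, and each impulse in this interval with factor less than $1$ occurs at a multiple of $\tau$. Up to null sets and impulses with factor $1$, the schedule (5.1) is the only regular one with this guarantee for every $N$.

*Proof.* (a) Take $f(x)=\frac12\sum_{j=0}^N\omega_j^2x_j^2$, and let the $j$-th coordinate of the initial point be $\sqrt{|\ell_j|}/\omega_j$. By the Cauchy–Schwarz inequality, (4.3), and Lemma 2,

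$$
\frac{f(x(t))}{f(x(0))}=\frac{\sum_j|\ell_j|X_t(\omega_j)^2}{\sum_j|\ell_j|}\ge\left(\frac{\sum_j\ell_jX_t(\omega_j)}{\sum_j|\ell_j|}\right)^2\ge\frac1{T_N(1/\sigma)^2}. \tag{5.3}
$$

(b) Consider any schedule with $c=0$ and $t_k=k\tau$. Write $Y_k=X_{k\tau}(\omega)$, and let $V_k$ be the velocity just before time $k\tau$. Solving the oscillator forward and backward from that time gives

$$
Y_{k+1}=Y_k\cos\omega\tau+\beta_kV_k\frac{\sin\omega\tau}\omega,\qquad Y_{k-1}=Y_k\cos\omega\tau-V_k\frac{\sin\omega\tau}\omega.
$$

Hence

$$
Y_{k+1}=(1+\beta_k)\cos(\omega\tau)\,Y_k-\beta_kY_{k-1},\qquad Y_0=1,\quad Y_1=\cos\omega\tau. \tag{5.4}
$$

The factors in (5.1) lie in $(0,1)$ and satisfy $1+\beta_k=2T_k(1/\sigma)/(\sigma T_{k+1}(1/\sigma))$. The Chebyshev recurrence then gives

$$
Y_N=\frac{T_N(\cos(\omega\tau)/\sigma)}{T_N(1/\sigma)}. \tag{5.5}
$$

For $\omega^2\in[\mu,L]$, the numerator has modulus at most $1$. Diagonalizing the Hessian proves (5.2).

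(c) For the function in (a), both inequalities in (5.3) must be equalities at $t=N\tau$. By Lemma 3, the variable $S_{N\tau}$ of Lemma 1 then belongs to $N\tau+2\tau\mathbb Z$ almost surely.

Suppose that $\zeta(0)=1$ and that $\zeta$ changes sign exactly once in $(0,N\tau)$, at a time $u\notin\tau\mathbb Z$. Then $S_{N\tau}=2u-N\tau$ lies outside this lattice. Since $c$ is integrable and each impulse changes the sign with probability at most $1/2$, this event has positive probability unless the schedule has the stated form. This proves the first claim.

Consequently (5.4) applies, so $Y_N$ is a polynomial of degree $N$ in $\cos\omega\tau$ with leading coefficient $\prod_{k<N}(1+\beta_k)$. Equality in (5.3) forces its values at the $N+1$ points $\xi_j$ to be $(-1)^j/T_N(1/\sigma)$. Thus (5.5) holds. If this is so for every $N$, the leading coefficients determine all the $\beta_k$. ∎

The function in (a) is chosen before the schedule. The lower bound therefore also covers random and adaptive rules that produce a schedule, even if they know $f$ completely.

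The factors in (5.1) are those of the Chebyshev semi-iterative method of Golub and Varga (1961) [7], and (5.5) is the array pattern of Dolph (1946) [3]. In those settings the equally spaced steps are given. Here part (c) shows that optimization in continuous time produces them.

**Remark 2 (Non-negativity is essential).** Suppose that factors above $1$ were allowed. An impulse with factor $\beta$ at time $\eta$ gives $X_{2\eta}(\omega)=1-(1+\beta)\sin^2\omega\eta$. If $(1+\beta)\eta^2=2/(\mu+L)$, this tends to $1-2\omega^2/(\mu+L)$ as $\eta\to0$. Following it by a full stop performs a gradient step in arbitrarily short time, so the exponent on $\mathcal Q_{\mu,L}$ would be unbounded.

### 5.2 Optimal Exponent

We need two more lemmas. The first handles the dependence of the constant in Definition 2 on $f$. Its proof is in Appendix A.

**Lemma 4 (Local uniformity).** Let $R>0$. Suppose that $X_t(\omega)=\mathrm O(\mathrm e^{-Rt/2})$ for each $\omega$ in a compact interval $I$. Then, for every $R'<R$ and every compact interval $J$ in the interior of $I$,

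$$
\max_{\omega\in J}|X_t(\omega)|=\mathrm O(\mathrm e^{-R't/2}).
$$

The second combines LaSalle's invariance principle with the standard linearization at a fixed point. It uses the energy

$$
\mathcal E=f(x)-f_*+\frac12\|\dot x\|^2,
$$

which is non-increasing under every regular schedule. For a schedule of period $p$, let $\Pi$ map the state $(x,\dot x)$ at time $0+$ to the state at time $p+$. For $f=\omega^2x^2/2$, this map is a $2\times2$ matrix $A(\omega)$.

**Lemma 5 (Periodic schedules).** Let $f\in\mathcal F_{\mu,L}$, and consider a regular schedule of period $p$. Suppose that $\mathcal E(\Pi^2z)=\mathcal E(z)$ only for $z=z_*:=(x_*,0)$. Then every trajectory converges to $x_*$.

Suppose in addition that $f\in\mathcal F^2_{\mu,L}$ and that $A(\omega)$ has spectral radius at most $\varrho\in(0,1)$ for all $\omega^2\in[\mu,L]$. Then $f(x(t))-f_*=\mathrm O(\mathrm e^{-Rt})$ for every $R<(2/p)\log(1/\varrho)$.

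*Proof.* The states $z_k=\Pi^kz_0$ are bounded, and their energies decrease to a limit. By continuity, each accumulation point $z$ satisfies $\mathcal E(\Pi^2z)=\mathcal E(z)$. Hence $z_k\to z_*$ and $\mathcal E\to0$.

If $f\in\mathcal F^2_{\mu,L}$, then $\nabla f(x)=\nabla^2f(x_*)(x-x_*)+\mathrm o(\|x-x_*\|)$. Grönwall's inequality shows that $\Pi$ is differentiable at $z_*$. Its derivative is a direct sum of matrices $A(\omega)$ with $\omega^2\in[\mu,L]$.

For $\epsilon>0$, choose a norm in which this derivative has operator norm less than $\varrho+\epsilon$. In that norm, $\|z_{k+1}-z_*\|\le(\varrho+\epsilon)\|z_k-z_*\|$ for large $k$. Therefore $\mathcal E(z_k)=\mathrm O((\varrho+\epsilon)^{2k})$. Monotonicity of $\mathcal E$ covers the intermediate times. ∎

**Theorem 2 (Fastest convergence rate of $\ddot x+c(t)\dot x+\nabla f=0$).** The largest exponent of a schedule on $\mathcal F^2_{\mu,L}$ is $R_*$, and the same holds on $\mathcal Q_{\mu,L}$. More precisely:

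**(a)** For every schedule and every $R>R_*$, there is $\lambda\in[\mu,L]$ such that the trajectory for $f=\lambda x^2/2$ and $x_0=1$ does not satisfy $f(x(t))=\mathrm O(\mathrm e^{-Rt})$.

**(b)** Under the schedule $c=0$, $t_k=k\tau$, $\beta_k=q^2$, every trajectory for every $f\in\mathcal F_{\mu,L}$ converges to $x_*$. If $f\in\mathcal F^2_{\mu,L}$, then

$$
f(x(t))-f_*=\mathrm O\big(\mathrm e^{-(R_*-\epsilon)t}\big)\qquad\text{for every }\epsilon>0.
$$

*Proof.* (a) By (4.3), Lemma 2, and (2.1), every schedule satisfies

$$
\max_{\omega\in[\sqrt\mu,\sqrt L]}|X_{N\tau}(\omega)|\ge\frac1{T_N(1/\sigma)}\ge q^N=\mathrm e^{-R_*N\tau/2}. \tag{5.6}
$$

Suppose that the rate $\mathrm O(\mathrm e^{-Rt})$ holds for every $\lambda\in[\mu,L]$. Take $\mu<\mu'<L'<L$ and $R'<R$. Apply Lemma 4 to $J=[\sqrt{\mu'},\sqrt{L'}]$, and apply (5.6) with $(\mu',L')$ in place of $(\mu,L)$. Letting $N\to\infty$ gives $R'\le R_*(\mu',L')$. By continuity of $R_*$, we obtain $R\le R_*$.

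(b) Suppose that the energy is constant over two periods. Since $q^2<1$, the velocity $v=\dot x$ vanishes at $\tau$ and $2\tau$. Between these times $\dot v=-\nabla f(x)$, so $\|\ddot v\|\le L\|v\|$ almost everywhere. Integration by parts and Wirtinger's inequality give

$$
\int_\tau^{2\tau}\|\dot v\|^2\,\mathrm dt\le L\int_\tau^{2\tau}\|v\|^2\,\mathrm dt\le\frac{L\tau^2}{\pi^2}\int_\tau^{2\tau}\|\dot v\|^2\,\mathrm dt.
$$

As $\sqrt L\,\tau<\pi$, both $v$ and $\nabla f(x)$ vanish on this interval. Hence the energy is zero, and the first hypothesis of Lemma 5 holds.

Next,

$$
A(\omega)=\begin{pmatrix}1&0\\0&q^2\end{pmatrix}\begin{pmatrix}\cos\omega\tau&\omega^{-1}\sin\omega\tau\\-\omega\sin\omega\tau&\cos\omega\tau\end{pmatrix}. \tag{5.7}
$$

Its determinant is $q^2$. For $\omega^2\in[\mu,L]$, its trace has modulus at most $(1+q^2)\sigma=2q$. Both eigenvalues therefore have modulus $q$, and Lemma 5 applies with $\varrho=q$. ∎

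Since $\log(1/q)=\int_0^\alpha\sec u\,\mathrm du$, we have

$$
R_*=2\sqrt\mu\cdot\frac1\alpha\int_0^\alpha\sec u\,\mathrm du>2\sqrt\mu .
$$

Thus constant friction is never optimal. For example, $R_*\approx2.515\sqrt\mu$ when $\kappa=4$. In the two limiting regimes,

$$
\frac{R_*}{\sqrt\mu}=2+\frac{\pi^2}{3\kappa}+\mathrm O(\kappa^{-3/2})\quad(\kappa\to\infty),\qquad
\frac{R_*}{\sqrt\mu}=\frac4\pi\log\frac{16}{\pi(\kappa-1)}+\mathrm o(1)\quad(\kappa\to1). \tag{5.8}
$$

Friction alone therefore gives an exponent that diverges as $L\to\mu$. The divergence is logarithmic, whereas the Hessian-based exponent in [17, Theorem 7] grows like $1/(\kappa-1)$.

With $\beta_k=q^2$, (5.4) is an optimally tuned heavy-ball recurrence. The discrete heavy-ball method with Polyak's tuning can fail to converge on $\mathcal F_{\mu,L}$, as Lessard, Recht, and Packard (2016) [13] showed. Part (b) shows that the present system always converges.

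### 5.3 A Bound Uniform over Non-Quadratic Functions

The constant in Theorem 2(b) depends on $f$. For well-conditioned problems, the improvement over constant friction also holds uniformly in $f$, without second derivatives.

The quantity $\omega\cot\omega h$ is strictly decreasing in each of $\omega$ and $h$ while $0<\omega h<\pi$. Hence there is a unique $h\in(0,\pi/\sqrt L)$ with

$$
\sqrt\mu\cot(\sqrt\mu\,h)+\sqrt L\cot(\sqrt L\,h)=0, \tag{5.9}
$$

and it satisfies $\sqrt\mu\,h<\pi/2<\sqrt L\,h$.

**Theorem 3 (Convergence rate of periodic full stops).** Let $c=0$, and apply a full stop at every multiple of $h$. For every $f\in\mathcal F_{\mu,L}$,

$$
f(x(t))-f_*\le\big(\cos(\sqrt\mu\,h)\big)^{2\lfloor t/h\rfloor}\,(f(x_0)-f_*).
$$

*Proof.* By conservation of energy between stops, it suffices to treat $t=h$. We may assume that $f$ is smooth. Indeed, convolution with a symmetric mollifier preserves the class and approximates $f$ and $\nabla f$ uniformly.

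Put $H(t)=\nabla^2f(x(t))$. We use the classical index-form comparison for Jacobi fields. Since $\sqrt L\,h<\pi$, the form

$$
\mathcal I_H(u)=\int_0^h\big(\|\dot u\|^2-\langle Hu,u\rangle\big)\,\mathrm dt
$$

is positive definite on paths vanishing at both ends. Thus, for each $w$, the problem

$$
\ddot u=-Hu,\qquad u(0)=0,\quad u(h)=w
$$

has a unique solution, and this solution minimizes $\mathcal I_H$ under these boundary conditions.

Write $\dot u(h)=Bw$. Integration by parts shows that $B$ is symmetric and that the minimum equals $\langle Bw,w\rangle$. Comparison with the constant matrices $LI$ and $\mu I$ gives

$$
\sqrt L\cot(\sqrt L\,h)\,I\preceq B\preceq\sqrt\mu\cot(\sqrt\mu\,h)\,I.
$$

By (5.9), $\|B\|\le\sqrt\mu\cot(\sqrt\mu\,h)$.

The velocity $u=\dot x$ solves $\ddot u=-Hu$ with $u(0)=0$, and $\dot u=-\nabla f(x)$. Strong convexity and conservation of energy therefore yield

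$$
\begin{aligned}
2\mu\,(f(x(h))-f_*)&\le\|\nabla f(x(h))\|^2\le\mu\cot^2(\sqrt\mu\,h)\,\|\dot x(h-)\|^2\\
&=2\mu\cot^2(\sqrt\mu\,h)\,\big(f(x_0)-f(x(h))\big).
\end{aligned}
$$

Rearranging proves the claim. ∎

Equality holds at the multiples of $h$ for $f=\mu x^2/2$. The resulting exponent is $R_h=(2/h)\log\sec(\sqrt\mu\,h)$.

If $\kappa\le1.8$, then $\cot1.3+\sqrt\kappa\cot(1.3\sqrt\kappa)>0.04$, so $\sqrt\mu\,h>1.3$. The function $(\log\sec u)/u$ is increasing and exceeds $1$ at $u=1.3$. Hence $R_h>2\sqrt\mu$ in this range.

As $\kappa\to1$, (5.9) gives $\pi/2-\sqrt\mu\,h\sim\pi(\kappa-1)/8$. Comparing with (5.8), we find

$$
\frac{R_*-R_h}{\sqrt\mu}\to\frac{4\log2}\pi .
$$

The leading term of $R_*$ is thus attained uniformly over $\mathcal F_{\mu,L}$.

## 6 Restart Scheme

We return to the scheme of Tabei and Tanaka [17], now with all three parameters in (2.3) free. Its friction is bounded, and its velocity is continuous. Nevertheless, this family is as fast as the set of all schedules.

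**Theorem 4 (Optimal exponent of the restart scheme).** The supremum over $r,\delta,p>0$ of the exponent of (2.3) on $\mathcal F^2_{\mu,L}$ is $R_*$. It is approached by

$$
p=\tau,\qquad r=\frac{2\log(1/q)}{\log(1+\tau/\delta)},\qquad\delta\to0.
$$

*Proof.* Theorem 2(a) gives the upper bound.

For the lower bound, note that $c>0$ and $\dot{\mathcal E}=-c\|\dot x\|^2$. The energy can therefore be constant over a period only at $(x_*,0)$. This verifies the first hypothesis of Lemma 5.

With the stated parameters, for each fixed $\eta\in(0,\tau)$,

$$
\int_0^\tau c\,\mathrm dt=2\log\frac1q,\qquad\int_\eta^\tau c\,\mathrm dt=r\log\frac{\delta+\tau}{\delta+\eta}\to0.
$$

Consider the oscillator with $\omega^2\in[\mu,L]$ and an initial state of norm one. Its state is bounded, uniformly in $\omega$ and $\delta$, because the energy does not increase.

On $[0,\eta]$, the position changes by $\mathrm O(\eta)$. Up to an error $\mathrm O(\eta)$, the velocity is multiplied by $\exp(-\int_0^\eta c)$, which tends to $q^2$. On $[\eta,\tau]$, the flow converges to the frictionless flow by Grönwall's inequality.

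Letting $\delta\to0$ and then $\eta\to0$, we see that $A(\omega)$ converges, uniformly in $\omega$, to the product of the two matrices in (5.7) in reverse order. This product has the same eigenvalues as (5.7). The spectral radius is uniformly continuous on bounded sets of matrices, so its maximum over $\omega$ tends to $q$. Lemma 5 completes the proof. ∎

In particular, for every $L>\mu$, a suitable restart of the clock is faster on $\mathcal F^2_{\mu,L}$ than every constant friction. The parameters above have $r\to0$, outside the range $r>4$ used in the Lyapunov analysis of [17].

## 7 Conclusion

We determined the fastest convergence rate that non-negative friction can produce in (1.1). On twice differentiable functions the optimal exponent is $R_*$, and the restart scheme of [17] approaches it. On quadratic functions the optimal error at time $N\tau$ is exactly $T_N(1/\sigma)^{-2}$, and a regular schedule attaining it consists of equally spaced impulses. Theorem 2(a) also limits the rates that any search for Lyapunov functions can certify for (1.1), whatever form of $c(t)$ it assumes.

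Two questions remain. The first is the exact optimal exponent when the constant must be uniform over all of $\mathcal F_{\mu,L}$. Theorems 2 and 3 place it between $R_h$ and $R_*$, which determines its leading term as $\kappa\to1$ but not its value for fixed $\kappa$. The second is the exact optimal error on quadratic functions at times that are not multiples of $\tau$.

## References

[1] J.-F. Aujol, C. Dossal, and A. Rondepierre. Convergence rates of the heavy ball method for quasi-strongly convex optimization. *SIAM J. Optim.* 32, 2022.

[2] Z. Chen and S. S. Vempala. Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions. arXiv:1905.02313, 2019.

[3] C. L. Dolph. A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. *Proc. IRE* 34, 1946.

[4] A. Eremenko and A. Fryntov. Remarks on the Obrechkoff inequality. *Proc. Amer. Math. Soc.* 144, 2016.

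[5] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

[6] S. Goldstein. On diffusion by discontinuous movements, and on the telegraph equation. *Quart. J. Mech. Appl. Math.* 4, 1951.

[7] G. H. Golub and R. S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numer. Math.* 3, 1961.

[8] N. Gouraud, P. Le Bris, A. Majka, and P. Monmarché. HMC and underdamped Langevin united in the unadjusted convex smooth case. arXiv:2202.00977, 2022.

[9] Q. Jiang. On the dissipation of ideal Hamiltonian Monte Carlo sampler. arXiv:2209.07438, 2022.

[10] M. Kac. A stochastic model related to the telegrapher's equation. *Rocky Mountain J. Math.* 4, 1974 (reprinted from lectures of 1956).

[11] T. Kamijima, S. Sato, K. Ushiyama, T. Matsuo, and K. Tanaka. Analysis of continuous dynamical system models with Hessians derived from optimization methods. *JSIAM Letters* 16, 2024.

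[12] S. Kaplan. Differential equations in which the Poisson process plays a role. *Bull. Amer. Math. Soc.* 70, 1964.

[13] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26, 2016.

[14] D. Pasechnyuk-Vilensky and M. Takáč. Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584, 2026.

[15] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4, 1964.

[16] W. Su, S. Boyd, and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *J. Mach. Learn. Res.* 17, 2016.

[17] A. Tabei and K. Tanaka. Computer-assisted search for differential equations corresponding to optimization methods and their convergence rates. arXiv:2512.09712, 2025.

[18] J.-K. Wang. Frictionless Hamiltonian descent and coordinate Hamiltonian descent for strongly convex quadratic problems. arXiv:2402.13988, 2024.

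[19] J.-K. Wang and A. Wibisono. Accelerating Hamiltonian Monte Carlo via Chebyshev integration time. arXiv:2207.02189, 2022.

## Appendix A Proof of Lemma 4

By (3.1), $X_t$ extends to an entire function with $|X_t(z)|\le\mathrm e^{t|\operatorname{Im}z|}$. For $C\ge1$, put

$$
I_C=\{\omega\in I:\ |X_t(\omega)|\le C\mathrm e^{-Rt/2}\text{ for all }t\ge0\}.
$$

These sets are closed and increase to $I$. Hence the Lebesgue measure $|I\setminus I_C|$ tends to $0$ as $C\to\infty$.

For $y=\operatorname{Im}z\ne0$, let

$$
w_C(z)=\frac1\pi\int_{I_C}\frac{|y|}{|z-u|^2}\,\mathrm du\in[0,1].
$$

The functions $\mathrm e^{\pm\mathrm itz}X_t(z)$ are bounded by $1$ in the upper and lower half-planes, respectively. The Poisson inequality for the logarithm of the modulus of a bounded analytic function gives

$$
\log|X_t(z)|\le t|y|+\log C-\frac{Rt}2\,w_C(z). \tag{A.1}
$$

Let $d>0$ be the distance from $J$ to $\mathbb R\setminus I$, and let $0<\eta<d$. For $\omega\in J$ and non-real $z=\omega+\eta\mathrm e^{\mathrm i\vartheta}$, we estimate the Poisson kernel separately on $\mathbb R\setminus I$ and $I\setminus I_C$:

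$$
1-w_C(z)\le\frac{2\eta}{\pi(d-\eta)}+\min\left\{1,\frac{|I\setminus I_C|}{\pi\eta|\sin\vartheta|}\right\}.
$$

Given $\epsilon>0$, choose $\eta\le\epsilon$ so that the first term is at most $\epsilon/2$. By dominated convergence, we can then choose $C$ so that the average of the second term over $\vartheta$ is at most $\epsilon/2$. Neither choice depends on $\omega$ or $t$.

Since $\log|X_t|$ is subharmonic, averaging (A.1) over the circle gives

$$
\log|X_t(\omega)|\le\log C+\epsilon t-(1-\epsilon)\frac{Rt}2\qquad(\omega\in J,\ t\ge0).
$$

Taking $\epsilon$ sufficiently small proves the lemma. ∎
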